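# Non-identifiability of Counterfactual Image Editing: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Editing an image counterfactually means predicting how it would have appeared under an intervention on its labeled features. Pan and Bareinboim (2024) showed that the joint distribution of an image and its edit cannot be recovered from the observational distribution, even when the causal diagram is known. In this paper, we first prove their theorem with one explicit family of models. The models share their diagram and their observational distribution, while the counterfactual query is a non-constant affine function of the parameter. The proof uses no latent decomposition of the image and treats all diagrams at once, confounded or not. Second, we state the non-degeneracy hypothesis on which the theorem rests and show that it cannot be removed. Finally, we read off from the same family an explicit interval of values that the data cannot tell apart.

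## 1 Introduction

A labeled dataset tells us what images look like for each value of the labels. An editing tool must answer a further question: which edited image belongs with which original? The following example shows the gap between the two.

**Example 1.1.** Portraits carry one label, young or old, and half of the people in each group are smiling. Consider three generators. When a young face is made old, the first keeps its expression, the second reverses it, and the third tosses a coin. All three can reproduce the dataset exactly. Asked whether a smiling young person would still smile if old, they answer with probabilities $1$, $0$ and $1/2$. ∎

Pan and Bareinboim (2024) formalized editing through *augmented structural causal models* (ASCMs). Their main impossibility theorem, labeled "ID" in their Section 3.1, says that this ambiguity is present for every causal diagram. Their proof splits the image mechanism into a stage that creates hidden factors and a stage that renders them. It then isolates a binary factor, rewrites that factor through a five-valued noise variable, and compares two piecewise mechanisms.

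The underlying principle is older: data constrain the marginals of potential outcomes and leave their coupling free (Balke and Pearl, 1994; Dawid, 2000). General versions for structural models are given by Nasr-Esfahany and Kıcıman (2023) and De Lara (2025). First, these versions assume that there is no unobserved confounding, whereas an ASCM may confound the image with all of its labels. Second, they work by re-representing or transforming the noise of a whole mechanism. Appendix B compares these approaches with ours.

In this paper, we change the image mechanism at just two label values, where it outputs one of two freshly drawn images. The dependence between these two images is set by a classical formula of Sarmanov (1966). Our contributions are as follows:

1. We give a short, self-contained proof of the non-identifiability theorem for arbitrary diagrams and for discrete or continuous images (Theorem 3.2, proved in Appendix A.1).

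2. We show that the theorem's hypothesis is needed, by characterizing identifiability when the image is unconfounded and all labels occur (Proposition 3.4). We also quantify the ambiguity (Corollary 3.6).

### 1.1 Preliminary

Capital letters denote random variables, lowercase letters their values, and boldface denotes tuples. All sets and maps are assumed measurable.

A structural causal model (SCM; Pearl, 2009) has exogenous variables with a joint distribution, and an acyclic system of assignments $V_j \leftarrow f_j(\mathbf{Pa}_j,\mathbf U_j)$ for the endogenous variables $\mathbf V$. Its *causal diagram* has an arrow into $V_j$ from each member of $\mathbf{Pa}_j$. It has a bidirected edge between $V_j$ and $V_k$ exactly when $\mathbf U_j$ and $\mathbf U_k$ are dependent. For $\mathbf X\subseteq\mathbf V$, the intervention $do(\mathbf x')$ replaces the assignments of $\mathbf X$ by the constants $\mathbf x'$. Solving the modified system with the same exogenous values gives $\mathbf V_{\mathbf x'}$.

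## 2 Augmented SCMs and Image Counterfactual Distributions

In this section, we recall the model of Pan and Bareinboim (2024) and name the one property of the data that the proof uses.

**Definition 2.1 (ASCM).** An ASCM consists of an SCM over $\mathbf V$, with finite domain and exogenous variables $\mathbf U_0$, together with an image
$$\mathbf I\leftarrow f_{\mathbf I}(\mathbf V,\mathbf U_{\mathbf I})$$
taking values in a set $\mathcal X_{\mathbf I}\subseteq\mathbb R^m$. The labels can be read from the image: some map $h$ satisfies $h(f_{\mathbf I}(\mathbf v,\mathbf u_{\mathbf I}))=\mathbf v$ for all $\mathbf v,\mathbf u_{\mathbf I}$. The two parts of $\mathbf U=(\mathbf U_0,\mathbf U_{\mathbf I})$ may be dependent. ∎

The edited image is $\mathbf I_{\mathbf x'}=f_{\mathbf I}(\mathbf V_{\mathbf x'},\mathbf U_{\mathbf I})$. The *image counterfactual distribution* is the joint law $P(\mathbf I,\mathbf I_{\mathbf x'})$.

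We call a value $\mathbf v$ of $\mathbf V$ a *label*, and write
$$S_{\mathbf v}=h^{-1}(\mathbf v),\qquad K_{\mathbf v}=P(\mathbf I\in\cdot\mid \mathbf V=\mathbf v).$$
Thus $K_{\mathbf v}$ is a distribution on $S_{\mathbf v}$. If $P(\mathbf v)=0$, any distribution on $S_{\mathbf v}$ may serve as $K_{\mathbf v}$, and we choose one that charges two images whenever $S_{\mathbf v}$ has two.

**Definition 2.2 (Non-degenerate label).** A label $\mathbf v$ is *non-degenerate* if $K_{\mathbf v}$ is not a point mass. Equivalently, $0<K_{\mathbf v}(A)<1$ for some $A\subseteq S_{\mathbf v}$. ∎

For the equivalence, intersect $S_{\mathbf v}$ with a small ball around one of two distinct support points. In words, a label is non-degenerate if it does not fix every pixel. In Example 1.1, one can take $A$ to be the smiling portraits with the given age.

## 3 Non-identifiability of Image Counterfactual Distributions

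An ASCM is *compatible* with $\langle P(\mathbf V,\mathbf I),\mathcal G\rangle$ if its observational distribution is $P(\mathbf V,\mathbf I)$ and its diagram is exactly $\mathcal G$.

**Definition 3.1 (Identifiability).** A quantity is *identifiable* from $\langle P(\mathbf V,\mathbf I),\mathcal G\rangle$ if all compatible ASCMs give it the same value. ∎

**Theorem 3.2 (ID).** *Let $\mathcal M^*$ be any ASCM, with diagram $\mathcal G$ and observational distribution $P(\mathbf V,\mathbf I)$. Suppose that two distinct non-degenerate labels $\mathbf v,\mathbf v'$ satisfy*
$$p:=P^{\mathcal M^*}(\mathbf V=\mathbf v,\ \mathbf V_{\mathbf x'}=\mathbf v')>0.$$
*Then $P(\mathbf I,\mathbf I_{\mathbf x'})$ is not identifiable from $\langle P(\mathbf V,\mathbf I),\mathcal G\rangle$.*

*In particular, if all labels are non-degenerate, this holds for every diagram and every intervention with $P(\mathbf X\ne\mathbf x')>0$.* ∎

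The idea is to draw one image $J$ with label $\mathbf v$ and one image $J'$ with label $\mathbf v'$, and to display whichever one the labels call for. An observation reveals at most one of them, while the counterfactual query involves both. The next example shows what is being varied.

**Example 3.3** (Example 1.1 continued). Let a fraction $a$ of the young and a fraction $b$ of the old be smiling. The expressions in the young portrait $J$ and the old portrait $J'$ can be coupled as follows.

| | $J'$ smiles | $J'$ does not |
|---|---|---|
| $J$ smiles | $ab+\delta$ | $a(1-b)-\delta$ |
| $J$ does not | $(1-a)b-\delta$ | $(1-a)(1-b)+\delta$ |

The data see only the row and column sums, which do not involve $\delta$. For $a=b=1/2$, the three generators of Example 1.1 correspond to $\delta=1/4$, $-1/4$ and $0$. ∎

### 3.1 The Role of the Hypothesis

Pan and Bareinboim state their theorem without qualification and introduce its assumption in their Appendix A.2. There, a hidden factor is assumed to be recoverable from the image and to contribute to it whatever the labels are. Their proof takes this factor to be binary, with conditional probabilities $a\le b$ at two labels on which $\mathbf X$ differs. It requires a number $c$ with $0<c<\min(a,1-b)$.

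Hence $0<a\le b<1$, so both labels are non-degenerate. Their concluding strict inequality also requires $p>0$. Theorem 3.2 therefore assumes no more than the original argument does.

Some hypothesis is unavoidable. If $\mathbf X=\mathbf x'$ almost surely, then $\mathbf I_{\mathbf x'}=\mathbf I$ almost surely and the distribution is identifiable. The next result shows that non-degeneracy is needed as well.

**Proposition 3.4 (Sharpness).** *Suppose that every label has positive probability, and restrict attention to ASCMs in which $\mathbf U_{\mathbf I}$ is independent of $\mathbf U_0$. Within this class, $P(\mathbf I,\mathbf I_{\mathbf x'})$ is identifiable if and only if*

1. *$P(\mathbf V,\mathbf V_{\mathbf x'})$ is identifiable, and*
2. *it gives probability zero to every pair of distinct non-degenerate labels.* ∎

Consider the diagram $X\to\mathbf I$, with one label variable and no bidirected edge. Every compatible ASCM lies in the class above, and condition 1 holds because $X_{x'}=x'$. For this diagram and positive $P(X)$, the hypothesis of Theorem 3.2 is thus necessary as well as sufficient. For instance, if $X$ is a fair coin and $\mathbf I=X$, the distribution is identifiable. So the statement with no hypothesis at all is false.

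### 3.2 Consequences of the Construction

Forgetting the diagram gives a version of the Image Causal Hierarchy Theorem of Pan and Bareinboim. Here "almost never" is measured on observational distributions, and no appeal to the general hierarchy theorem is needed.

**Corollary 3.5.** *Fix a finite $\mathcal X_{\mathbf I}$ and a labeling map $h$ with at least two images per label, and let $\mathbf X$ have at least two possible values. The image distributions for which $P(\mathbf V,\mathbf I)$ determines $P(\mathbf I,\mathbf I_{\mathbf x'})$ form a Lebesgue-null subset of the probability simplex on $\mathcal X_{\mathbf I}$.* ∎

The construction also reaches both of the classical bounds of Fréchet (1951).

**Corollary 3.6 (Size of the ambiguity).** *In the setting of Theorem 3.2, let $A\subseteq S_{\mathbf v}$ and $B\subseteq S_{\mathbf v'}$ have probabilities $a=K_{\mathbf v}(A)$ and $b=K_{\mathbf v'}(B)$ in $(0,1)$. Every number in*
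$$\big[\,p\max(0,a+b-1),\ \ p\min(a,b)\,\big]$$
*equals $P(\mathbf I\in A,\mathbf I_{\mathbf x'}\in B)$ in some compatible ASCM.* ∎

## 4 Relation to Counterfactually Consistent Estimation

Pan and Bareinboim respond to non-identifiability by restricting attention to a care set $\mathbf W\subseteq\mathbf V$. Let $h_{\mathbf W}$ be the $\mathbf W$-part of $h$. A model that fits $P(\mathbf V,\mathbf I)$ is *counterfactually consistent* if each probability
$$P\big(h_{\mathbf W}(\mathbf I)=\mathbf w,\ h_{\mathbf W}(\mathbf I_{\mathbf x'})=\mathbf w'\big)$$
lies between the extreme values of $P(\mathbf W=\mathbf w,\mathbf W_{\mathbf x'}=\mathbf w')$. The extremes are taken over SCMs on $\mathbf V$ that agree with $P(\mathbf V)$ and with the diagram on $\mathbf V$.

Their consistency theorem follows from this definition, and we recall their argument. In a compatible ASCM with labeling map $h$, we have $h_{\mathbf W}(\mathbf I)=\mathbf W$ and $h_{\mathbf W}(\mathbf I_{\mathbf x'})=\mathbf W_{\mathbf x'}$. Its SCM on $\mathbf V$ is among those over which the extremes are taken, so the model is counterfactually consistent.

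All the models we construct are of this kind. The interval in Corollary 3.6 therefore remains in full after counterfactual consistency is imposed, whatever the care set.

## 5 Conclusions

The non-identifiability of image counterfactuals needs only two labels that an edit can connect and that each admit more than one image. Redrawing the image at those two labels removes any need to analyze hidden factors or confounding. When the image is confounded with degenerate labels, other sources of ambiguity can arise, and we have not characterized that case.

## References

- Balke, A. and Pearl, J. Counterfactual probabilities: Computational methods, bounds and applications. *UAI*, 1994.
- Basse, G. and Bojinov, I. A general theory of identification. arXiv:2002.06041, 2020.
- Braun, M., Daoud, A., and Peña, J. M. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.
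- Dawid, A. P. Causal inference without counterfactuals. *Journal of the American Statistical Association*, 95, 2000.
- De Lara, L. Canonical representations of Markovian structural causal models: A framework for counterfactual reasoning. arXiv:2507.16370, 2025.
- Fréchet, M. Sur les tableaux de corrélation dont les marges sont données. *Annales de l'Université de Lyon*, Section A, 14, 1951.
- Lee, M.-L. T. Properties and applications of the Sarmanov family of bivariate distributions. *Communications in Statistics – Theory and Methods*, 25, 1996.
- Nasr-Esfahany, A. and Kıcıman, E. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031, 2023.
- Pan, Y. and Bareinboim, E. Counterfactual image editing. *ICML*, PMLR 235:39087–39101, 2024. Section numbers refer to arXiv:2403.09683.
- Pearl, J. *Causality*. Second edition, Cambridge University Press, 2009.
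- Sarmanov, O. V. Generalized normal correlation and two-dimensional Fréchet classes. *Soviet Mathematics Doklady*, 7, 1966.

## A Proofs

### A.1 Proof of Theorem 3.2

Choose $A\subseteq S_{\mathbf v}$ and $B\subseteq S_{\mathbf v'}$ with $a=K_{\mathbf v}(A)$ and $b=K_{\mathbf v'}(B)$ in $(0,1)$. For $t\in[0,1]$, let $(J,J')\in S_{\mathbf v}\times S_{\mathbf v'}$ be a new exogenous pair, independent of $\mathbf U$, with law
$$\big[\,1+t\,(\mathbb 1_A(j)-a)(\mathbb 1_B(j')-b)\,\big]\,K_{\mathbf v}(dj)\,K_{\mathbf v'}(dj').\tag{1}$$
The bracket is nonnegative and both centered indicators have mean zero. So (1) is a probability law with marginals $K_{\mathbf v}$ and $K_{\mathbf v'}$. Let $\mathcal M_t$ be $\mathcal M^*$ with the image mechanism replaced by
$$\mathbf I\leftarrow\begin{cases}J&\text{if }\mathbf V=\mathbf v,\\ J'&\text{if }\mathbf V=\mathbf v',\\ f_{\mathbf I}(\mathbf V,\mathbf U_{\mathbf I})&\text{otherwise.}\end{cases}\tag{2}$$

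The model $\mathcal M_t$ is an ASCM with the same $h$. Its diagram is $\mathcal G$, since adjoining a pair independent of $\mathbf U$ to $\mathbf U_{\mathbf I}$ neither creates nor removes a dependence on any $\mathbf U_j$. Its observational distribution is $P(\mathbf V,\mathbf I)$, since $J\sim K_{\mathbf v}$ and $J'\sim K_{\mathbf v'}$ are independent of $\mathbf V$ and nothing changes at the other labels.

Images determine their labels, so the event $\{\mathbf I\in A,\ \mathbf I_{\mathbf x'}\in B\}$ is the intersection of $\{\mathbf V=\mathbf v,\ \mathbf V_{\mathbf x'}=\mathbf v'\}$ and $\{J\in A,\ J'\in B\}$. These two events are independent, because the first depends only on $\mathbf U_0$. Integrating (1) over $A\times B$ gives
$$P^{\mathcal M_t}(\mathbf I\in A,\ \mathbf I_{\mathbf x'}\in B)=p\,\big[\,ab+t\,a(1-a)\,b(1-b)\,\big].\tag{3}$$
This is strictly increasing in $t$, which proves non-identifiability.

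For the last claim, $\mathbf X\neq\mathbf x'$ implies $\mathbf V\ne\mathbf V_{\mathbf x'}$. As there are finitely many labels, some pair $\mathbf v\ne\mathbf v'$ has $p>0$. ∎

### A.2 Proof of Proposition 3.4

Take any compatible model in the class. By independence and positivity, $f_{\mathbf I}(\mathbf v,\mathbf U_{\mathbf I})$ has law $K_{\mathbf v}$ for every $\mathbf v$. Condition on an event $\{\mathbf V=\mathbf v,\mathbf V_{\mathbf x'}=\mathbf v'\}$ of positive probability. This event depends only on $\mathbf U_0$, so $\mathbf I$ and $\mathbf I_{\mathbf x'}$ have conditional laws $K_{\mathbf v}$ and $K_{\mathbf v'}$.

Suppose that $P(\mathbf I,\mathbf I_{\mathbf x'})$ is identifiable. The laws $K_{\mathbf v}$ are carried by the disjoint sets $S_{\mathbf v}$ of the true model. Hence, in every compatible model in the class,
$$P(\mathbf V=\mathbf v,\mathbf V_{\mathbf x'}=\mathbf v')=P(\mathbf I\in S_{\mathbf v},\mathbf I_{\mathbf x'}\in S_{\mathbf v'}),$$
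which gives condition 1. Condition 2 follows from Appendix A.1, because the models $\mathcal M_t$ stay in the class.

Conversely, assume both conditions. Given $\mathbf V=\mathbf V_{\mathbf x'}=\mathbf v$, the two images coincide and have law $K_{\mathbf v}$. Given any other pair $(\mathbf v,\mathbf v')$ of positive probability, one of the images is almost surely constant, so their joint law is $K_{\mathbf v}\otimes K_{\mathbf v'}$. Thus $P(\mathbf I,\mathbf I_{\mathbf x'})$ is a mixture of identifiable laws with identifiable weights. ∎

### A.3 Proofs of Corollaries 3.5 and 3.6

*Corollary 3.5.* If every image has positive probability, then all labels are non-degenerate and $P(\mathbf X\ne\mathbf x')>0$, so Theorem 3.2 applies. The remaining distributions form the boundary of the simplex, which is null. ∎

*Corollary 3.6.* Appendix A.1 uses the range of $t$ only to make the bracket in (1) nonnegative. The bracket takes the values
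$$1+tab,\qquad 1+t(1-a)(1-b),\qquad 1-ta(1-b),\qquad 1-t(1-a)b.$$
We may therefore take any $t$ with
$$-\frac1{\max\{ab,\ (1-a)(1-b)\}}\ \le\ t\ \le\ \frac1{\max\{a(1-b),\ (1-a)b\}}.$$
In each maximum, the two entries multiply to $a(1-a)b(1-b)$. So at the endpoints, the bracket in (3) equals
$$ab-\min\{ab,(1-a)(1-b)\}=\max(0,a+b-1)$$
and
$$ab+\min\{a(1-b),(1-a)b\}=\min(a,b).$$
Since (3) is affine in $t$, every intermediate value occurs. ∎

## B Connection to Related Works

**The original proof.** The theorem is due to Pan and Bareinboim (2024). So is the strategy of keeping the SCM on $\mathbf V$ fixed while altering how the images at two labels are linked. Example 1.1 adapts their smiling example. Their proof works inside the image mechanism, so it must rewrite one hidden factor and then recombine it with all the others. Equation (2) redraws the whole image from its observed conditional law, and those steps disappear. Equation (1) replaces their noise tables and the ordering $a\le b$.

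**Couplings of potential outcomes.** Treating potential outcomes as exogenous variables is the response-function device of Balke and Pearl (1994). De Lara (2025) develops it for general Markovian SCMs and builds couplings through monotone transport. Basse and Bojinov (2020) use the two extremal copulas to show that marginals do not identify a joint law. Our proof belongs to this line. It needs the device at only two labels, and it uses no representation theorem, quantile transform or Markov assumption.

**Symmetries of the noise.** Nasr-Esfahany and Kıcıman (2023) obtain observationally equivalent models by rotating Gaussian noise at some parent values. Braun, Daoud and Peña (2026) describe all such ambiguities for diffeomorphic mechanisms. These arguments need continuous noise with a suitable symmetry, which (1) does not.

**The coupling formula.** Equation (1) is the Sarmanov family (Sarmanov, 1966; Lee, 1996), with centered indicators as its mixing functions. We claim no novelty for the formula, and the two properties we need are verified in Appendix A.1.

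## C Frequently Asked Questions

**Q1. The original definition concerns single queries $P(\mathbf i,\mathbf i'_{\mathbf x'})$. Are they covered?**

**Answer.** Yes. For countable $\mathcal X_{\mathbf I}$, the two definitions agree. Moreover, for $\mathbf i\in S_{\mathbf v}$ and $\mathbf i'\in S_{\mathbf v'}$, the argument for (3) gives
$$P^{\mathcal M_t}(\mathbf i,\mathbf i'_{\mathbf x'})=p\,K_{\mathbf v}(\mathbf i)K_{\mathbf v'}(\mathbf i')\big[1+t(\mathbb 1_A(\mathbf i)-a)(\mathbb 1_B(\mathbf i')-b)\big].$$
The coefficient of $t$ in the bracket is never zero. So every such query with $K_{\mathbf v}(\mathbf i)K_{\mathbf v'}(\mathbf i')>0$ is non-identifiable. For atomless images, all point probabilities vanish and the definition must be read for the joint law, as we have done.

**Q2. Mechanism (2) ignores $\mathbf U_{\mathbf I}$ at two labels. Does the proof depend on bidirected edges that do nothing?**

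**Answer.** No. Add an independent exogenous coin that selects (2) with probability $\varepsilon\in(0,1)$ and the original mechanism otherwise. The resulting model is still compatible, and it retains every functional dependence of $\mathcal M^*$. Its query is $1-\varepsilon$ times the true value plus $\varepsilon$ times (3), which is again strictly increasing in $t$.
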